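# 2-Rectifications are Almost Surely Enough: Rough Targets and a Critical Dimension for Straight Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flow (RF) is retrained on its own noise–data pairs so that its trajectories become straight. Roy et al. (2024) claimed that two rectifications give an exactly straight flow from Gaussian noise to a very general target. This is now known to fail for some Gaussian mixtures and some log-concave targets, and the known positive results restrict the geometry of the target. We show that these restrictions disappear after an arbitrarily small, invertible, random perturbation of the data. The perturbation composes isotropic sine ripples at widely separated scales and is drawn without looking at the target. We prove two main results: 1) for every target with a Lipschitz density and a finite mean, the 2-rectified flow to the perturbed target is almost surely straight if $d\ge4$, and almost surely not straight if $d\in\{2,3\}$; 2) with modulated ripples, it is almost surely straight in every dimension. Consequently, the targets for which two rectifications are enough form a dense $G_\delta$ subset of Wasserstein space. For $d\ge2$, those for which one rectification gives the optimal transport map are nowhere dense. All results are at the population level.

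## 1 INTRODUCTION

Flow-based generative models (Liu et al., 2023; Lipman et al., 2023) turn Gaussian noise into data by solving an ordinary differential equation (ODE). Sampling is cheap when the trajectories are straight, since Euler's method is then exact. Rectified Flow aims for this by iteration. The first flow (1-RF) is fitted to independent noise–data pairs, the second (2-RF) to the pairs produced by the first, and so on. In experiments, 2-RF is often already nearly straight (Liu et al., 2023; Lee et al., 2024).

Roy et al. (2024) proposed a theorem to explain this: under a moment condition and a non-explosion condition, 2-RF is exactly straight. They also conjectured that 1-RF gives the optimal coupling. Their argument shows that the map $z\mapsto(1-t)z+tZ_1(z)$ is locally invertible almost everywhere, which does not prevent two distant lines from meeting. A later version (Bansal et al., 2026) assumes instead that the flow map is monotone, and Pierret et al. (2026) showed that monotonicity can fail.

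The strongest results to date are due to Pham et al. (2026). They prove straightness for strongly log-concave targets with condition number below $e^{4\pi}$, and for isotropic Gaussian mixtures whose means are not too far apart. They also give counterexamples showing that both conditions are sharp. The optimality conjecture is false in general as well, because 1-RF is the heat flow map of Kim & Milman (2012), which need not be optimal (Lavenant & Santambrogio, 2022).

These results leave open whether straightness is the rule or the exception. We answer this question as follows.

- *A critical dimension.* We push the target forward by a random isotropic homeomorphism that moves every point by as little as we like. In dimension $d\ge4$, 2-RF is then almost surely exactly straight, whatever the number, separation or conditioning of the modes. In dimensions two and three it is almost surely not straight, even if the original target is Gaussian.

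- *Straightness for most targets.* A modulated version of the perturbation works in every dimension. It follows that two rectifications are enough for a Baire-generic target, although for $d\ge2$ the generic coupling is not optimal.

To our knowledge, these are the first straightness theorems for the standard Gaussian source in $d\ge2$ that place no geometric condition on the target.

Several tools are borrowed. Adding oscillations one scale at a time goes back to Nash (1954). The factor $d-4$ in the top Lyapunov exponent of isotropic gradient flows is due to Le Jan (1985) and Baxendale & Harris (1986). Our comparison of a typical point with its competitors adapts the size-biasing method for branching martingales (Kahane & Peyrière, 1976; Lyons et al., 1995).

Section 2 recalls rectified flow, Section 3 states the dichotomy, and Section 4 treats all dimensions and generic targets. Section 5 discusses limitations. Complete proofs are in the Appendix.

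**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $h_\#\rho$ for a pushforward. The density of $N(0,\sigma^2I_d)$ is $g_\sigma$, and $g=g_1$. The set $GL^+$ consists of the $d\times d$ matrices with positive determinant. We fix a unit vector $u_0$. Constants $c,C>0$ may change from line to line and may always depend on $d$.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 RECTIFIED FLOW

Let $X_0\sim N(0,I_d)$ and $X_1\sim\rho_1$ be independent, and put $X_t=(1-t)X_0+tX_1$. The 1-rectified flow is

$$dZ_t=v_t(Z_t)\,dt,\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x],\qquad Z_0\sim N(0,I_d).\tag{1}$$

We need it for irregular targets, so we record a basic fact. Quantitative stability under regularity assumptions is studied by Chewi et al. (2025).

**Lemma 2.1.** *Let $\mathbb E|X_1|<\infty$. Then (1) has a unique solution on $[0,1)$ from every initial point, and $Z_t$ converges almost surely as $t\to1$ to a limit $Z_1=\mathcal T_{\rho_1}(Z_0)\sim\rho_1$. If $\rho^j\to\rho_1$ in $W_1$, then $\mathcal T_{\rho^j}(Z_0)\to\mathcal T_{\rho_1}(Z_0)$ in probability.*

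We call $(Z_0,Z_1)$ the *1-RF coupling* of $\rho_1$. The proof is in Appendix A.1.

### 2.2 STRAIGHTNESS

Put $\bar Z_t=(1-t)Z_0+tZ_1$. The drift of 2-RF is $v^{(2)}_t(x)=\mathbb E[Z_1-Z_0\mid\bar Z_t=x]$.

**Definition 2.2.** *The coupling is straight at time $t$ if $v_t^{(2)}(\bar Z_t)=Z_1-Z_0$ almost surely. It is straight if this holds for almost every $t\in(0,1)$.*

This is the notion used by Roy et al. (2024) and Pham et al. (2026). It says that the lines $\bar Z_t$ solve the 2-RF equation. For targets with a finite second moment, it is equivalent to the vanishing of the optimal second-round training loss

$$\mathcal L(\rho_1)=\int_0^1\mathbb E\big|Z_1-Z_0-v^{(2)}_t(\bar Z_t)\big|^2dt .$$

## 3 MAIN RESULTS ON STRAIGHTNESS

### 3.1 RANDOMLY RIPPLED TARGETS

**Assumption 3.1.** *The target $\rho_1$ has a Lipschitz density $f$, and $\mathbb E|X_1|<\infty$.*

This covers every finite mixture of nondegenerate Gaussians. It also covers $\rho*N(0,\eta I_d)$ for every $\eta>0$ and every law $\rho$ with a finite mean.

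**Definition 3.2** (Isotropic ripples). *Let $e_n$ be uniform on the unit sphere, $\theta_n$ uniform on $[0,2\pi]$ and $\lambda_n$ uniform on $[1,2]$, all independent. Let $a_n=1/(2\sqrt n)$. Given frequencies $k_1<k_2<\cdots$, set*

$$\psi_n(y)=y+\frac{a_n}{\lambda_nk_n}\sin\big(\lambda_nk_n\langle e_n,y\rangle+\theta_n\big)\,e_n,\qquad h_n=\psi_n\circ\cdots\circ\psi_1,\qquad h=\lim_{n\to\infty}h_n.\tag{2}$$

Throughout, the frequencies are deterministic and grow sufficiently fast. Precisely, $k_n$ exceeds a threshold depending only on $d$, $n$ and $k_1,\dots,k_{n-1}$, which is specified in Appendix A.3. In particular, **the law of $h$ does not depend on the target**, and $k_1$ may be arbitrarily large.

The first result describes how 1-RF responds to the ripples.

**Proposition 3.3.** *Every realization of $h$ is a homeomorphism with $\sup_y|h(y)-y|\le1/k_1$. Both $h$ and $h^{-1}$ are locally Hölder with every exponent below one. Under Assumption 3.1, the 1-RF coupling of $h_\#\rho_1$ has the law of*

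$$\big(\Sigma(X_1),\,h(X_1)\big),\qquad X_1\sim\rho_1,$$

*where $\Sigma$ is a $C^1$ map on $\{f>0\}$, depending on $f$ and on the ripples, with $|\det\nabla\Sigma|\ge f$.*

### 3.2 THE CRITICAL DIMENSION IS FOUR

**Theorem 3.4.** *Let $h$ be the isotropic ripple map, let $\rho_1$ satisfy Assumption 3.1, and consider the 1-RF coupling of $h_\#\rho_1$.*

*(a) If $d=1$ or $d\ge4$, then for each $t\in(0,1)$ it is almost surely straight at time $t$. Hence it is almost surely a straight coupling.*

*(b) If $d\in\{2,3\}$, then almost surely it is straight at no time $t\in(0,1)$.*

*(c) If $d\ge2$, then almost surely its support is not monotone. When $\rho_1$ has a finite second moment, it is therefore not optimal for the quadratic cost.*

*The exceptional null sets in (b) and (c) do not depend on $\rho_1$.*

*Proof sketch.* Put $r=t/(1-t)$. Straightness at time $t$ means that $G=\Sigma+rh$ is injective on a set of full $\rho_1$-measure. Let $G_n$ be the analogous map after $n$ ripples, and let $D_n=\det\nabla G_n$. At a fixed point $w$, the matrix $\nabla h_n(w)$ is a product of independent random matrices, and

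$$\frac{\log\|\nabla h_n(w)\|}{\log n}\longrightarrow\frac{d-4}{16\,d(d+2)}\quad\text{almost surely}.\tag{3}$$

Each ripple changes the Jacobian by a centered rank-one matrix, so $D_n(w)$ is a martingale up to summable errors. For $d\ge4$ we show that it is unbounded. It therefore oscillates, and $\liminf|D_n(w)|=0$ at typical points.

Now consider the points $w\ne\bar w$ that collide with a given point $\bar w$ under $G_n$. They evolve as a branching process, along which $\sum1/|D_n(w)|$ is essentially a supermartingale. Their determinants thus stay away from zero. So a typical point collides only with atypical points, and those form a null set.

For $d\le3$, (3) gives $\nabla h=0$ almost everywhere. Injectivity would then force $G$ to keep a fixed fraction of the volume of each small ball, but the ripples make $G$ flatten some balls. The details are in Appendices A.4–A.6.

## 4 TWO RECTIFICATIONS ARE ENOUGH FOR MOST TARGETS

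### 4.1 A PERTURBATION THAT WORKS IN EVERY DIMENSION

The low-dimensional obstruction is the negative exponent in (3). We remove it by switching a ripple off wherever its direction would cause contraction on average. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near $0$ and vanishes outside $[-2/3,2/3]$. For $i\ge0$, let $I_i=\{n:100^i<n\le100^{i+1}\}$.

**Definition 4.1** (Modulated ripples). *If $n\in I_i$ and $i$ is not a perfect square, replace the constant $a_n$ in (2) by the function $\alpha_n(y)$ defined by*

$$\alpha_n(h_{n-1}(w))=a_n\,\chi\!\left(\frac{\langle e_n,\nabla h_{n-1}(w)u_0\rangle}{|\nabla h_{n-1}(w)u_0|}\right).$$

*For all other $n$, keep $\alpha_n\equiv a_n$.*

The resulting map is still independent of the target.

**Theorem 4.2.** *For modulated ripples with sufficiently fast frequencies, Proposition 3.3 remains true, and the conclusion of Theorem 3.4(a) holds in every dimension.*

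### 4.2 EXACT SAMPLING AND GENERIC TARGETS

Since $h$ is invertible, no information about the data is lost.

**Corollary 4.3.** *In the setting of Theorem 3.4(a) or 4.2, the following holds for almost every $h$ and every $T\ge1$. The Euler scheme*

$$\widehat Y_{(i+1)/T}=\widehat Y_{i/T}+T^{-1}v^{(2)}_{i/T}(\widehat Y_{i/T}),\qquad\widehat Y_0=Z_0,$$

*satisfies $\widehat Y_{i/T}=\bar Z_{i/T}$ almost surely. In particular, $h^{-1}(\widehat Y_1)\sim\rho_1$ and $W_2(\mathrm{Law}(\widehat Y_1),\rho_1)\le1/k_1$.*

The next statement does not mention ripples. Let $\mathcal P_2$ be the complete metric space of laws with a finite second moment, under $W_2$.

**Theorem 4.4.** *In every dimension, $\{\mathcal L<\eta\}$ is open and dense in $\mathcal P_2$ for each $\eta>0$. Hence the targets whose 1-RF coupling is straight form a dense $G_\delta$ set. For $d\ge2$, the targets whose 1-RF coupling is optimal form a closed nowhere dense set.*

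**Remark 1.** Openness makes the effect visible with finitely many ripples or samples. In the setting of Corollary 4.3 with $\rho_1\in\mathcal P_2$, we have $\mathcal L((h_n)_\#\rho_1)\to0$ almost surely. The loss also tends to zero along the empirical measures of i.i.d. samples from $h_\#\rho_1$.

## 5 DISCUSSION AND FUTURE WORKS

The claim that two rectifications are enough is false for some smooth targets but true for generic ones. In dimension at least four, isotropic roughness of arbitrarily small amplitude restores it. The mechanism differs from the monotonicity and rotation criteria of earlier work: lines may meet, provided the competing lines carry no probability.

There are three limitations. First, we do not quantify the growth of the frequencies. Second, we obtain the 2-RF drift only as a Borel function. The straight lines solve its ODE and every uniform Euler scheme returns them, but we do not claim that the ODE has no other solutions; see Chambolle & Hertrich (2026) for this distinction. Third, the drift relies on fine structure in the data, and we give no guarantee that it can be learned efficiently.

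It would be interesting to know whether the threshold at four persists for geometrically growing frequencies, as in classical multifractal models. The rate of convergence in Remark 1 is also open.

## APPENDIX

## A.1 PROOF OF LEMMA 2.1

With $r=t/(1-t)$ and $U_r=Z_t/(1-t)$, equation (1) becomes

$$\frac{dU_r}{dr}=m_r(U_r),\qquad m_r(u)=\frac{\int y\,g(u-ry)\,\rho_1(dy)}{\int g(u-ry)\,\rho_1(dy)}.\tag{A.1}$$

Suppose $\mathbb E|X_1|\le L$. Since $\rho_1(|y|\le2L)\ge1/2$, the denominator is bounded below on bounded sets of $(r,u)$. On such sets, $m_r$ and each of its $u$-derivatives are bounded, uniformly over these targets. So solutions are unique and exist up to some $r_0>0$.

Let $\mathbb E_*$ denote expectation given $X_0+rX_1=u$, and put $V(r,u)=-\log\mathbb E\,e^{-|u-rX_1|^2/2}$. The relative entropy of the conditional law of $X_1$ with respect to $\rho_1$ is $V-\frac12\mathbb E_*|X_0|^2$, so $\mathbb E_*|X_0|^2\le2V$. Along a solution,

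$$\frac{dV}{dr}=\frac1r\,\mathbb E_*|X_0-\mathbb E_*X_0|^2\le\frac{2V}r,\qquad\Big|\frac d{dr}\frac{U_r}r\Big|=\frac{|\mathbb E_*X_0|}{r^2}\le\frac{\sqrt{2V}}{r^2}.$$

Hence forward solutions are bounded on bounded intervals, uniformly over these targets. The matrix $\nabla m_r$ is $r$ times a covariance matrix, so the distance between two solutions is nondecreasing in $r$. Comparison with the solution started at $0$ shows that backward solutions also stay uniformly bounded down to $r=0$.

The laws of $X_0+rX_1$ solve the continuity equation for $m_r$. For an integrable, locally Lipschitz field, such a solution is the pushforward of its initial value by the flow (Ambrosio et al., 2008, Proposition 8.1.8). So $U_r$ has the law of $X_0+rX_1$, and

$$\mathbb E\int_R^\infty\Big|\frac d{dr}\frac{U_r}r\Big|\,dr\le\frac{\sqrt d}R.\tag{A.2}$$

Thus $Z_t=tU_r/r$ converges almost surely, and its limit has law $\rho_1$. If $\rho^j\to\rho_1$ in $W_1$, the fields (A.1) converge pointwise with uniform local bounds. By Grönwall's inequality, $U^j_R\to U_R$ for every $R$. Together with (A.2), this gives convergence in probability. $\square$

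## A.2 THE INVERSE FLOW MAP AND ITS RESPONSE TO ONE RIPPLE

Let $\mathcal C_L$ be the class of $L$-Lipschitz probability densities with first absolute moment at most $L$. These densities are uniformly bounded. In this section, constants depend only on $L$ and $d$.

**Lemma A.1.** *For a target density $f\in\mathcal C_L$, there is an injective $C^1$ map $S_f$ on $\{f>0\}$ such that $Z_0=S_f(Z_1)$ almost surely and $|\det\nabla S_f|\ge f$. On $\{f\ge1/L\}$, the Jacobian $\nabla S_f$ has a bound and a modulus of continuity depending only on $L$ and $d$.*

*Proof.* With $\sigma=1/r$ and $x_\sigma=U_r/r$, equation (A.1) reads

$$\frac{dx_\sigma}{d\sigma}=b_\sigma(x_\sigma),\qquad b_\sigma=-\sigma\nabla\log p_\sigma,\qquad p_\sigma=f*g_\sigma.\tag{A.3}$$

The Lipschitz bound gives $|p_\sigma-f|\le C\sigma$ and $\|\nabla^jp_\sigma\|\le C\sigma^{1-j}$ for $j=1,2,3$. So, wherever $p_\sigma\ge c$ and $\sigma\le1$,

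$$|b_\sigma|\le C\sigma,\qquad\|\nabla b_\sigma\|\le C,\qquad\|\nabla^2b_\sigma\|\le C/\sigma.\tag{A.4}$$

Let $f(y)\ge1/L$. Then $f\ge1/(2L)$ on a ball of fixed radius around $y$, and the moment bound gives $|y|\le C$. By (A.4), equation (A.3) has a unique solution from $x_0=y$, which stays in the inner half of this ball up to a fixed $\sigma_0>0$. By Appendix A.1, it continues as a bounded backward solution of (A.1) down to $r=0$. Let $S_f(y)$ be its value there.

For $\sigma\in[\sigma_0,1]$, the density $p_\sigma$ is bounded below on bounded sets. Thus (A.4) holds in a tube of fixed radius around $(x_\sigma)_{\sigma\le1}$. The variational equation shows that $S_f$ is $C^1$ with a bounded, invertible Jacobian. Its modulus of continuity is at most $C\int_0^1\min(1,\delta/\sigma)\,d\sigma$.

Enlarging $L$ covers all of $\{f>0\}$. Uniqueness gives injectivity and $Z_0=S_f(Z_1)$. Finally, $f=g(S_f)|\det\nabla S_f|$ by change of variables, and $g\le1$. $\square$

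The next lemma shows that the inverse flow undoes a fine ripple, with an error much smaller than its wavelength.

**Lemma A.2.** *Let $f\in\mathcal C_L$, let $\alpha:\mathbb R^d\to[0,1/2]$ satisfy $\|\alpha\|_{C^2}\le L$, and let $|e|=1$. Put*

$$\psi(y)=y+k^{-1}\alpha(y)\sin(k\langle e,y\rangle+\theta)\,e,$$

*and let $\tilde f$ be the density of the pushforward of $f$ by $\psi$. As $k\to\infty$,*

$$k\,|S_{\tilde f}\circ\psi-S_f|+\|\nabla(S_{\tilde f}\circ\psi)-\nabla S_f\|\longrightarrow0$$

*uniformly on $\{f\ge1/L\}$, and uniformly in $f,\alpha,e,\theta$.*

*Proof.* For large $k$, the map $\psi$ is a diffeomorphism and $\tilde f$ is $Ck$-Lipschitz. Let $x_\sigma(y)$ solve (A.3) from $y$. Let $\tilde x_\sigma(y)$ solve the equation for $\tilde f$ from $\psi(y)$. Define

$$E_\sigma=k|\tilde x_\sigma-x_\sigma|+\|\nabla_y\tilde x_\sigma-\nabla_yx_\sigma\|.$$

Fix a large number $A$. We treat three ranges of $\sigma$.

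*Step 1: $\sigma\le A/k$.* Equation (A.3) keeps its form under the rescaling $x=y+\xi/k$, $\sigma=\tau/k$. Put $a=\alpha(y)$ and $\varphi=k\langle e,y\rangle+\theta$. In these coordinates, $\psi$ differs by $o(1)$ in $C^1_{\rm loc}$ from

$$\Psi(\xi)=\xi+a\sin(\varphi+\langle e,\xi\rangle)\,e .$$

Define $q$ by $q(s+a\sin s)=(1+a\cos s)^{-1}$. It is positive, even and $2\pi$-periodic, with mean one. The function $\tilde f(y+\xi/k)/f(y)$ is uniformly bounded and Lipschitz in $\xi$. It differs from $q(\varphi+\langle e,\xi\rangle)$ by $o(1)$, locally uniformly.

The drifts (A.3) generated by these two functions obey (A.4) locally for $\tau\le A$, with constants depending on $A$. Their difference tends to zero in $C^1_{\rm loc}$ for each $\tau>0$. By dominated convergence and Grönwall's inequality, their flows at $\tau=A$ differ by $o(1)$ in $C^1_{\rm loc}$.

The limiting flow changes only the coordinate $s=\varphi+\langle e,\xi\rangle$, according to $\dot s=-\tau(\log q_\tau)'(s)$. Here $q_\tau$ is $q$ convolved with $N(0,\tau^2)$. Since $\partial_\tau q_\tau=\tau q_\tau''$ and $q_\tau'(0)=0$, the quantity $\int_0^sq_\tau$ is conserved. At the starting point $s+a\sin s$, it equals $s$.

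As $A\to\infty$, $q_A\to1$ uniformly. So the limiting flow at time $A$, composed with $\Psi$, is within some $\omega(A)\to0$ of the identity in $C^1$. By (A.4), $x_{A/k}=y+O(A^2/k^2)$ and $\nabla x_{A/k}=I+O(A/k)$. Therefore $E_{A/k}\le\omega(A)+o(1)$.

*Step 2: $A/k\le\sigma\le1$.* For a smooth test function $K$, Taylor's formula gives

$$\int K(\tilde f-f)=\frac1k\int\alpha f\,\partial_eK\,\sin(k\langle e,z\rangle+\theta)\,dz+O\Big(k^{-2}\int f(z)\sup_{B(z,1/k)}\|\nabla^2K\|\,dz\Big).\tag{A.5}$$

Take $K$ to be a derivative of order $j\le2$ of $g_\sigma(x-\cdot)$, and integrate the first term by parts once. This gives

$$\|\nabla^j(\tilde p_\sigma-p_\sigma)\|\le C\sigma^{-j}(k\sigma)^{-2}.$$

For large $A$, in the tube from Lemma A.1, it follows that

$$|\tilde b_\sigma-b_\sigma|\le C(k\sigma)^{-2},\qquad\|\nabla\tilde b_\sigma-\nabla b_\sigma\|\le C\sigma^{-1}(k\sigma)^{-2}.$$

The integrals of these bounds over $[A/k,1]$ are at most $C/(kA)$ and $C/A^2$. Grönwall's inequality first gives $k|\tilde x_\sigma-x_\sigma|\le C(\omega(A)+1/A)+o(1)$, so $\tilde x_\sigma$ stays in the tube. By (A.4),

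$$\int_{A/k}^1\|\nabla b_\sigma(\tilde x_\sigma)-\nabla b_\sigma(x_\sigma)\|\,d\sigma=O(k^{-1}\log k).$$

The variational equations now give $E_1\le C(\omega(A)+1/A)+o(1)$, with $C$ independent of $A$.

*Step 3: $r\in[0,1]$.* Apply (A.5) to $K(z)=g(u-rz)$, to $K(z)=z_i\,g(u-rz)$, and to their first $u$-derivatives. For bounded $u$, the first two $z$-derivatives of these functions are uniformly bounded. The functions $\alpha f\,\partial_eK$ are then uniformly Lipschitz and dominated by $Cf$, so they form a precompact subset of $L^1$.

The Riemann–Lebesgue lemma is uniform on such sets, so (A.5) is $o(1/k)$. Hence $\tilde m_r-m_r=o(1/k)$ in $C^1$ on bounded sets, uniformly in $r\le1$. A last use of Grönwall's inequality bounds the quantity in the lemma by $C(\omega(A)+1/A)+o(1)$. Let $k\to\infty$ and then $A\to\infty$. $\square$

## A.3 CHOICE OF FREQUENCIES AND PROOF OF PROPOSITION 3.3

We treat both models together, with $\alpha_n\equiv a_n$ in the isotropic one. Let $h_0=\mathrm{id}$, let $f_n$ be the density of $(h_n)_\#\rho_1$, and let $\mathcal F_n$ be generated by the first $n$ ripples. For $r>0$, define

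$$P_n=\nabla h_n,\qquad\Sigma_n=S_{f_n}\circ h_n,\qquad G_n=\Sigma_n+rh_n,\qquad D_n=\det\nabla G_n,$$

$$\varphi_n(w)=\lambda_nk_n\langle e_n,h_{n-1}(w)\rangle+\theta_n,\qquad s_n(w)=\alpha_n(h_{n-1}(w))\cos\varphi_n(w).$$

Also put

$$\zeta_n=(n!)^{-5},\qquad\epsilon_n=4^{-n}\zeta_n,\qquad\delta_n=k_n^{-1/2}.$$

### A.3.1 THE INDUCTIVE CHOICE

Suppose $k_1,\dots,k_{n-1}$ are fixed, and let $k_n\to\infty$. In this subsection, constants may depend on $n$ and on the earlier frequencies. All estimates are uniform over $f\in\mathcal C_n$, $r\in(0,n]$, points of $\{f\ge1/(2n)\}$, and all values of the random parameters.

The maps $h_{n-1}$, $h_{n-1}^{-1}$ and $\alpha_n$ have bounded derivatives of every positive order. So Lemmas A.1 and A.2 apply to $f_{n-1}$ with an $L$ independent of $k_n$. They show that $\nabla G_{n-1}$ is bounded and uniformly continuous, and that

$$k_n|\Sigma_n-\Sigma_{n-1}|+\|\nabla\Sigma_n-\nabla\Sigma_{n-1}\|=o(1).\tag{A.6}$$

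Hence the following hold for all large $k_n$, with the convention $k_0=1$.

- **(F1)** $k_n\ge\max(2k_{n-1},2^{n^2})$, $\ 2^n\pi/k_n\le\delta_n$, and $\|\nabla\psi_n-I\|\le1/2$.
- **(F2)** $\|P_n-(I+s_ne_ne_n^\top)P_{n-1}\|\le\epsilon_n$. This difference is zero when $\alpha_n$ is constant.
- **(F3)** $\|P_{n-1}(w)-P_{n-1}(w')\|\le\epsilon_n$ whenever $|w-w'|\le\delta_n$.
- **(F4)** The left side of (A.6) is at most $\epsilon_n$ on $\{f\ge1/n\}$.
- **(F5)** Suppose $f(w)\ge1/n$, $|D_{n-1}(w)|\ge2\zeta_{n-1}$ and $|x-G_{n-1}(w)|\le4n/k_n$. Then $x=G_{n-1}(w')$ for some $w'$ with $|w'-w|\le\delta_n/2$ and $|D_{n-1}(w')-D_{n-1}(w)|\le\zeta_{n-1}$.

Property (F5) is the inverse function theorem, which gives $|w'-w|\le C/k_n$. Our last requirement on $k_n$ is the conclusion of the next lemma.

**Lemma A.3.** *For all large $k_n$, the following holds for every value of the first $n-1$ ripples. Let $w,\bar w\in\{f\ge1/n\}$ satisfy*

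$$|w-\bar w|\ge1/n,\qquad G_{n-1}(w)=G_{n-1}(\bar w),\qquad|D_{n-1}(w)|\ge\zeta_{n-1}.$$

*Call $w'$ a child of $w$ if $|w'-w|\le\delta_n$, $G_n(w')=G_n(\bar w)$ and $|D_n(w')|\ge\zeta_n$. Then, averaging over the $n$-th ripple,*

$$\mathbb E\sum_{w'\text{ child}}\frac1{|D_n(w')|}\le\frac{1+2^{-n}}{|D_{n-1}(w)|}.$$

*Proof.* Write $k=\lambda_nk_n$, $e=e_n$, $M=\nabla G_{n-1}(w)$ and $P=P_{n-1}(w)$. Let $a=\alpha_n(h_{n-1}(w))$ and $\varphi=\varphi_n(w)$, and define $\bar a,\bar\varphi$ in the same way at $\bar w$.

We have $\|M^{-1}\|\le C$, and $\nabla G_{n-1}=M+o(1)$ on $B(w,\delta_n)$. Also $|G_n-G_{n-1}|\le C/k$. So every child has the form $w+u/k$ with $|u|\le C$. By (A.6), the map $u\mapsto k[G_n(w+u/k)-G_n(\bar w)]$ differs by $o(1)$, in $C^1$ on bounded sets, from

$$F(u)=Mu+r\big[a\sin(\varphi+e^\top Pu)-\bar a\sin\bar\varphi\big]e .$$

The first two derivatives of $F$ are bounded, and children have Jacobian determinant at least $\zeta_n$ in absolute value. The inverse function theorem therefore has two consequences. First, the children are $c$-separated in the variable $u$, so there are at most $C$ of them. Second, each lies within $o(1)$ of a zero of $F$, where $\det\nabla F=(1+o(1))D_n(w')$. Distinct children give distinct zeros.

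Put $\kappa=r\,e^\top PM^{-1}e$ and $\beta=\kappa a$. The substitution $x=\varphi+e^\top Pu$ identifies the zeros of $F$ with the real solutions of

$$x+\beta\sin x=\varphi+\kappa\bar a\sin\bar\varphi .$$

At such a zero, $\det\nabla F=(1+\beta\cos x)\det M$. Hence

$$\sum_{w'\text{ child}}\frac1{|D_n(w')|}\le\frac{1+o(1)}{|\det M|}\,J(\varphi+\kappa\bar a\sin\bar\varphi),\qquad J(y)=\sum_{x+\beta\sin x=y}\frac1{|1+\beta\cos x|}.\tag{A.7}$$

The function $J$ is $2\pi$-periodic. It is the density of the image of the uniform law on the circle under $x\mapsto x+\beta\sin x$, relative to that uniform law. So its mean over a period is one.

Condition on $e$. This fixes $a,\bar a,\kappa$, and $\bar\varphi\bmod2\pi$ is independent of $\lambda_n$. The difference $\varphi-\bar\varphi$ is a linear function of $\lambda_n$, uniform on an interval of length

$$\ell=k_n|\langle e,h_{n-1}(w)-h_{n-1}(\bar w)\rangle|.$$

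Thus the conditional mean of the factor $J$ in (A.7) is at most $1+2\pi/\ell$.

Since $|h_{n-1}(w)-h_{n-1}(\bar w)|\ge2^{-n}/n$, the event $\ell<\sqrt{k_n}$ has probability $o(1)$. On that event, we bound the sum by $C/\zeta_n$. As $|\det M|\le C$, the total expectation is at most $(1+o(1))/|\det M|$. $\square$

This completes the choice of the frequencies. Any fixed $f$ satisfying Assumption 3.1, any $r>0$, and any compact subset of $\{f>0\}$ are covered for all large $n$.

### A.3.2 PROOF OF PROPOSITION 3.3, FOR BOTH MODELS

By (F1), $h_n$ and $h_n^{-1}$ are $2^n$-Lipschitz, and

$$\sup|h-h_n|\le1/k_{n+1}=\delta_{n+1}^2,\qquad\sup|h_n^{-1}-h_{n-1}^{-1}|\le2^n/k_n.\tag{A.8}$$

So both sequences converge uniformly, and their limits are inverse homeomorphisms. For every $n$, each limit maps points at distance $\delta$ to points at distance at most $2^n\delta+C2^{-n^2}$. Taking $n=\lceil\sqrt{\log_2(1/\delta)}\rceil$ gives the Hölder claim.

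By (F4), $\Sigma_n$ converges in $C^1_{\rm loc}(\{f>0\})$ to a map $\Sigma$. Lemma A.1 gives $|\det\nabla\Sigma_n|\ge f_n(h_n)\det P_n=f$, and this passes to the limit. The 1-RF coupling of $(h_n)_\#\rho_1$ has the law of $(\Sigma_n(X_1),h_n(X_1))$. Lemma 2.1 lets us take $n\to\infty$. $\square$

Put $G=\Sigma+rh$ with $r=t/(1-t)$. In this representation, $\bar Z_t=(1-t)G(X_1)$. Since $Z_1=\bar Z_t+(1-t)(Z_1-Z_0)$ and $h$ is a homeomorphism, straightness at time $t$ means that $X_1$ is almost surely a Borel function of $G(X_1)$. Injective Borel maps have Borel inverses, so

$$\text{straight at time }t\iff G\text{ is injective on a Borel set of full }\rho_1\text{-measure}.\tag{A.9}$$

## A.4 THE JACOBIAN AT A FIXED POINT

Fix $w$ and drop it from the notation. Modulo $2\pi$, the phase $\varphi_n$ is uniform and independent of $\mathcal F_{n-1}$ and $e_n$.

We will twice use the theorem that every matrix in $GL^+$ is a product of positive definite matrices (Ballantine, 1968). With the spectral theorem, it gives:

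$$\text{every matrix in }GL^+\text{ is a product of matrices }I+see^\top\text{ with }s>-1,\ |e|=1.\tag{A.10}$$

**Lemma A.4.** *Almost surely, $\|P_n\|^d=O(n^{1/16})$. In the isotropic model, (3) holds. In the isotropic model with $d\ge4$, and in the modulated model with $d\ge2$, the norms $\|P_{100^i}\|$ are almost surely unbounded along perfect squares $i$.*

*Proof.* We have $\|(I+see^\top)P\|_F^2=\|P\|_F^2+(2s+s^2)|P^\top e|^2$. The singular values of $P_n$ are at least $2^{-n}$, so (F2) gives

$$\mathbb E\big[\|P_n\|_F^2\mid\mathcal F_{n-1}\big]\le\Big(1+\frac1{8dn}+C2^{-n}\Big)\|P_{n-1}\|_F^2 .$$

Convergence of nonnegative supermartingales proves the first claim.

Let $c_n=\langle e_n,P_{n-1}u_0\rangle/|P_{n-1}u_0|$. The pairs $(c_n,\varphi_n\bmod2\pi)$ are i.i.d., and $c_n$ is distributed as one coordinate of a uniform unit vector. Up to summable errors, the increments of $\log|P_nu_0|$ are the independent variables

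$$\eta_n=\tfrac12\log\big(1+(2s_n+s_n^2)c_n^2\big)=s_nc_n^2+\tfrac12s_n^2c_n^2(1-2c_n^2)+O(n^{-3/2}).$$

Their variances are of exact order $1/n$.

In the isotropic model, $\mathbb Ec_n^2=1/d$ and $\mathbb Ec_n^4=3/(d(d+2))$ give

$$\mathbb E\eta_n=\frac{d-4}{16\,d(d+2)\,n}+O(n^{-3/2}).$$

Kolmogorov's strong law, applied with each basis vector in place of $u_0$, yields (3). This settles $d\ge5$.

For $d=4$, the means are summable and the variances are not. By the central limit theorem, $\sum_{j\le n}\eta_j$ exceeds any fixed level with probability tending to $1/2$. By the zero–one law, its upper limit along any deterministic subsequence is almost surely $+\infty$.

At modulated indices,

$$\mathbb E\eta_n=\frac{\mathbb E[\chi(c_n)^2c_n^2(1-2c_n^2)]}{16n}+O(n^{-3/2}),$$

and the numerator is a positive constant for $d\ge2$. The other indices contribute $o(\log n)$ to the sum of the means. The strong law gives $|P_nu_0|\to\infty$. $\square$

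Given $f$ and $r$, call a point $w\in\{f>0\}$ *typical* if

$$\liminf_n|D_n(w)|=0\qquad\text{and}\qquad|D_n(w)|\ge2\zeta_n\ \text{ for all large }n.$$

**Lemma A.5.** *In the isotropic model with $d\ge4$, and in the modulated model with $d\ge2$, each $w\in\{f>0\}$ is almost surely typical.*

*Proof.* *Step 1: anti-concentration over a block.* Let $\mathcal V$ be the span of the constants and the minors of a $d\times d$ matrix, with any fixed norm. Let $i$ be a large perfect square. Let $Q_i$ be the ordered product of the matrices $I+s_ne_ne_n^\top$ over $n\in I_i$. It is independent of $\mathcal F_{100^i}$, and $P_{100^{i+1}}=Q_iP_{100^i}$. We claim that

$$\mathbb P\big(|p(Q_i)|\ge c\|p\|\big)\ge c\qquad\text{for all }p\in\mathcal V,\tag{A.11}$$

with $c$ independent of $i$.

Minors are affine along rank-one lines. Together with the Cauchy–Binet formula, this gives

$$p((I+see^\top)Q)=p(Q)+s(L_ep)(Q)$$

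for a linear operator $L_e$ on $\mathcal V$. Expand $p(Q_i)$ by this rule. Within the block, the $s_n$ are independent, centered and independent of the directions. The terms of the expansion are therefore orthogonal, and

$$\mathbb E\,p(Q_i)^2=\sum_{j\ge0}b_{i,j}N_j(p),\qquad N_j(p)=\mathbb E\big[(L_{e_1}\cdots L_{e_j}p)(I)^2\big].$$

Here $b_{i,j}$ is the $j$-th elementary symmetric polynomial in the numbers $a_n^2/2$, $n\in I_i$. As $i\to\infty$, it tends to $(\frac18\log100)^j/j!>0$.

If every $N_j(p)$ vanishes, then $p$ vanishes on all the products in (A.10), so $p=0$. Since $\mathcal V$ is finite-dimensional, some finite sum of the quadratic forms $N_j$ is positive definite. Hence $\mathbb E\,p(Q_i)^2\ge c\|p\|^2$.

Each factor multiplies the $4d$-th moment of the Frobenius norm by at most $1+Ca_n^2$. So $\mathbb E\,p(Q_i)^4\le C\|p\|^4$, and the Paley–Zygmund inequality proves (A.11).

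*Step 2: $D_n$ is unbounded.* For $m=100^i$, put $p_i(Q)=\det(\nabla\Sigma_m+rQP_m)$. This is an $\mathcal F_m$-measurable element of $\mathcal V$. Its linear part is $r\operatorname{tr}(P_m\operatorname{adj}(\nabla\Sigma_m)\,Q)$. Since $\nabla\Sigma_m$ has an invertible limit, Lemma A.4 shows that $\|p_i\|$ is unbounded along squares.

By (A.11) and the conditional Borel–Cantelli lemma, $|p_i(Q_i)|$ is almost surely unbounded along squares too. By (F4) and the polynomial growth of $P_n$, we have $D_{100^{i+1}}-p_i(Q_i)\to0$. Thus $\limsup|D_n|=\infty$.

*Step 3: $D_n$ returns to zero.* Let $M_n=\nabla G_n$. By (F2), (F4) and Lemma A.4,

$$D_n=D_{n-1}+\Delta_n+\mathrm{err}_n,\qquad\Delta_n=rs_n\,e_n^\top P_{n-1}\operatorname{adj}(M_{n-1})\,e_n,$$

where $|\mathrm{err}_n|\le\zeta_n$ for all large $n$. The $\Delta_n$ are martingale differences. They are dominated by the predictable sequence

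$$B_n=ra_n\|P_{n-1}\|\,\|M_{n-1}\|^{d-1}=O(n^{-7/16}).$$

A martingale with bounded increments almost surely either converges or oscillates between $-\infty$ and $+\infty$ (Durrett, 2019, Theorem 4.3.1). Apply this to $\sum\Delta_n\mathbf 1\{B_n\le1\}$, whose partial sums differ from $D_n$ by a convergent sequence. Step 2 excludes convergence. So $D_n$ changes sign infinitely often while its increments tend to zero. Hence $\liminf|D_n|=0$.

*Step 4: the lower bound.* For real $D,b$ and $\eta\le1/2$,

$$\mathbb P\big(|D+b\cos\varphi_n|<\eta|D|\big)\le C\sqrt\eta .$$

Indeed, the event is empty unless $|b|>|D|/2$, and then it confines $\cos\varphi_n$ to an interval of length at most $4\eta$. Take $\eta=n^{-4}$ and apply the Borel–Cantelli lemma. Almost surely, $|D_n|\ge n^{-4}|D_{n-1}|-\zeta_n$ for all large $n$.

For such $n$, the bound $|D_{n-1}|\ge2\zeta_{n-1}$ implies $|D_n|\ge(2n-1)\zeta_n\ge2\zeta_n$. Step 2 provides an index from which to start this induction. $\square$

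## A.5 PROOFS OF THEOREMS 3.4(a) AND 4.2

For $d=1$, the flow map $\mathcal T$ is nondecreasing, so $(1-t)z+t\mathcal T(z)$ is injective. Assume from now on that we are in a case covered by Lemma A.5. Fix $f$, $r$ and $\bar w\in\{f>0\}$.

**Counting competitors.** Let $K\subset\{f>0\}\setminus\{\bar w\}$ be a closed ball with rational center and radius. Define

$$R_n=\{w\in K:\ G_n(w)=G_n(\bar w),\ |D_n(w)|\ge\zeta_n\}.$$

This set is compact and discrete, hence finite.

Take $m$ so large that $f\in\mathcal C_m$, $r\le m$, $f\ge1/m$ on $K\cup\{\bar w\}$, and $\operatorname{dist}(\bar w,K)\ge1/m$. A *chain* is a sequence $(w_m,\dots,w_n)$ with $w_j\in R_j$ and $|w_j-w_{j-1}|\le\delta_j$. Put

$$\Lambda_n=\sum_{\text{chains }(w_m,\dots,w_n)}\frac1{|D_n(w_n)|}.$$

The functions $G_n$ and $D_n$ depend continuously on the point and on the ripple parameters. So $\Lambda_n$ is a sum over the finite sections of a Borel set, and it is Borel in $\bar w$ and the first $n$ ripples.

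Lemma A.3 gives

$$\mathbb E[\Lambda_n\mid\mathcal F_{n-1}]\le(1+2^{-n})\Lambda_{n-1}.$$

Since $\Lambda_m<\infty$, supermartingale convergence, conditionally on $\mathcal F_m$, shows that $\sup_n\Lambda_n<\infty$ almost surely. Let $\Omega(\bar w)$ be the almost sure event that this holds for all the countably many pairs $(K,m)$. On $\Omega(\bar w)$,

$$\inf_n|D_n(w_n)|>0\quad\text{along every infinite chain}.\tag{A.12}$$

**No competitor is typical.** Suppose that $w_*\ne\bar w$ is typical and $G(w_*)=G(\bar w)$. Choose $K$ with $w_*$ in its interior. By (F4) and (A.8), for all large $n$,

$$|G_n(w_*)-G_n(\bar w)|\le\frac{2(1+r)}{k_{n+1}}\le\frac{4(n+1)}{k_{n+1}}.$$

Also $|D_n(w_*)|\ge2\zeta_n$. So (F5) provides points $w_n$ with

$$G_n(w_n)=G_n(\bar w),\qquad|w_n-w_*|\le\delta_{n+1}/2,\qquad|D_n(w_n)-D_n(w_*)|\le\zeta_n.$$

For large $n$, we have $w_n\in R_n$ and $|w_n-w_{n-1}|\le\delta_n$. These points form an infinite chain with $\liminf|D_n(w_n)|=0$. By (A.12), this is impossible on $\Omega(\bar w)$.

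**Conclusion.** By Lemma A.5 and Fubini's theorem, almost surely the Borel set

$$\{\bar w:\ \bar w\text{ is typical and }\Omega(\bar w)\text{ occurs}\}$$

has full $\rho_1$-measure. We have just shown that $G$ is injective on it. By (A.9), the coupling is almost surely straight at time $t$.

To pass to almost every $t$, consider

$$\inf_b\ \mathbb E\big[1\wedge|Z_1-Z_0-b(\bar Z_t)|\big],$$

where the infimum is over bounded continuous $b$. This quantity vanishes exactly when the coupling is straight at time $t$. By Lemma 2.1, it is upper semicontinuous, hence Borel, in the time and the target. Fubini's theorem now shows that the coupling is almost surely straight. $\square$

## A.6 PROOF OF THEOREM 3.4(b) AND (c)

Here the ripples are isotropic and $d\ge2$. Let $\mathcal S$ be the closed set of all limits of pairs $(w_j,P_{n_j}(w_j))$ with $n_j\to\infty$.

**Lemma A.6.** *Almost surely, the points $w$ with $\{w\}\times GL^+\subset\mathcal S$ are dense in $\mathbb R^d$.*

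*Proof.* Start at any point $w_m$, and prescribe numbers $\tau_j\in[-a_j,a_j]$ for $j>m$. Moving $h_{j-1}(w_{j-1})$ along $e_j$ by at most $2\pi/k_j$ produces any desired phase. By (F1), we can thus choose points $w_j$ with $|w_j-w_{j-1}|\le\delta_j$ and $s_j(w_j)=\tau_j$. By (F2) and (F3),

$$P_j(w_j)=(I+\tau_je_je_j^\top)\big(P_{j-1}(w_{j-1})+E_j\big),\qquad\|E_j\|\le\epsilon_j.\tag{A.13}$$

First take all $\tau_j=0$. The limit is a pair $(w,P)\in\mathcal S$ with $|w-w_m|\le\sum_{j>m}\delta_j$ and $\|P-P_m(w_m)\|<2^{-m}$. The singular values of $P_m$ are at least $2^{-m}$, so $P\in GL^+$. Since $m$ and $w_m$ are arbitrary, such points $w$ are dense.

By (A.10), it remains to show that $(w,P)\in\mathcal S$ implies $(w,\exp(\tau ee^\top)P)\in\mathcal S$ for all $\tau\in\mathbb R$ and $|e|=1$.

Almost surely, $\sum_ja_j\mathbf 1\{|e_j-e|<\eta\}=\infty$ for all $e$ and all $\eta>0$. This follows from independence, using a countable base of the sphere. Start at a late index $m$, from a pair $(w_m,P_m(w_m))$ close to $(w,P)$. Choose finitely many nonzero $\tau_j$, of one sign and with sum $\tau$, at indices where $|e_j-e|<\eta$.

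The product of the factors in (A.13) is within $C_\tau(\eta+a_m)$ of $\exp(\tau ee^\top)$. Its partial products have norm at most $\exp|\tau|$, so the errors $E_j$ contribute $o(1)$ as $m\to\infty$. Let $m\to\infty$ and $\eta\to0$. $\square$

Work on the event of Lemma A.6, and take any admissible $f$ and any $r>0$. Choose $w_*\in\{f>0\}$ with $\{w_*\}\times GL^+\subset\mathcal S$, and put $H=\nabla\Sigma(w_*)$. Since $H$ is invertible and $d\ge2$, there is $P\in GL^+$ with $rPu_0=-Hu_0$.

Take $(w_j,P_{n_j}(w_j))\to(w_*,P)$. Let $B_j$ be the closed ball of radius $\varrho_j=\delta_{n_j+1}$ around $w_j$. By (F3), (A.8) and the continuity of $\nabla\Sigma$, uniformly on $B_j$,

$$h(w)-h(w_j)=P(w-w_j)+o(\varrho_j),\qquad\Sigma(w)-\Sigma(w_j)=H(w-w_j)+o(\varrho_j).\tag{A.14}$$

**Part (c).** At $w=w_j+\varrho_ju_0$, the two increments in (A.14) have inner product

$$-\varrho_j^2\big(|Hu_0|^2/r+o(1)\big)<0 .$$

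By continuity, $(\Sigma(w),h(w))$ belongs to the support of the coupling whenever $f(w)>0$. So the support is not monotone.

**Part (b).** Let $d\in\{2,3\}$. By (3) and Fubini's theorem, almost surely $P_n(w)\to0$ for Lebesgue-almost every $w$. Fix such a $w$. If $\delta_{n+2}<|w'-w|\le\delta_{n+1}$, then (F1), (F3) and (A.8) give

$$|h(w')-h(w)|\le2|h_n(w')-h_n(w)|+2\delta_{n+2}^2\le2\big(\|P_n(w)\|+\epsilon_{n+1}\big)|w'-w|+2|w'-w|^2.$$

Thus $\nabla h(w)=0$. So $G$ is differentiable almost everywhere on $\{f>0\}$, with $|\det\nabla G|=|\det\nabla\Sigma|\ge f$.

If a map is injective on a measurable set of its differentiability points, the volume of the image of that set is the integral of the absolute Jacobian determinant (Federer, 1969, 3.1.8 and 3.2.3). If the coupling were straight at time $t$, then (A.9) would give

$$\operatorname{vol}G(B_j)\ge\int_{B_j}f=\big(f(w_*)+o(1)\big)\operatorname{vol}B_j.$$

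But $H+rP$ is singular. By (A.14), $G(B_j)$ has diameter $O(\varrho_j)$ and lies within $o(\varrho_j)$ of a hyperplane. Hence $\operatorname{vol}G(B_j)=o(\operatorname{vol}B_j)$, a contradiction.

The almost sure events used in this section involve only the ripples, so they do not depend on $f$ or $t$. $\square$

## A.7 PROOFS OF COROLLARY 4.3 AND THEOREM 4.4

*Proof of Corollary 4.3.* For almost every $h$, the coupling is straight at all rational $t\in(0,1)$. It is also straight at $t=0$, because $Z_1$ is a function of $Z_0$. So $v^{(2)}_{i/T}(\bar Z_{i/T})=Z_1-Z_0$ almost surely, and induction gives $\widehat Y_{i/T}=\bar Z_{i/T}$. In particular, $\widehat Y_1\sim h_\#\rho_1$, and Proposition 3.3 gives the remaining claims. $\square$

*Proof of Theorem 4.4.* Let $\rho^j\to\rho$ in $W_2$. Lemma 2.1 and convergence of second moments give $\mathcal T_{\rho^j}(Z_0)\to\mathcal T_\rho(Z_0)$ in $L^2$. We have

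$$\mathcal L(\rho)=\inf_b\int_0^1\mathbb E\big|Z_1-Z_0-b(t,\bar Z_t)\big|^2dt,$$

where the infimum is over bounded continuous $b$. For each $b$, the integral is continuous in $\rho$. Hence $\{\mathcal L<\eta\}$ is open.

Given any $\rho\in\mathcal P_2$, convolve it with a narrow Gaussian and apply Theorem 4.2 with $k_1$ large. This produces a target with $\mathcal L=0$ arbitrarily close to $\rho$. So

$$\{\mathcal L=0\}=\bigcap_{j\ge1}\{\mathcal L<1/j\}$$

is a dense $G_\delta$ set.

Finally, $\mathbb E|Z_1-Z_0|^2-W_2^2(N(0,I_d),\rho)$ is continuous in $\rho$, so its zero set is closed. For $d\ge2$, the same approximation with Theorem 3.4(c) shows that the complement of this zero set is dense. $\square$
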